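\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{note}{\textbf{Note}}
\newcommand{\E}{\mathbb{E}}
\title{Capacity Achieving Erasure Codes with State-Dependent Generating Matrices of Doubly Logarithmic Column Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The weight of a column of a generating matrix is the number of code bits that change when one message bit is flipped. A reliable linear code of positive rate and length $n$ needs columns of weight $\Omega(\log n)$, on both the binary erasure and the binary symmetric channel. We let the generating matrix depend on the current codeword, so that a message may have several codewords. On the erasure channel, we prove that column weight $O(\log\log n)$ then suffices to achieve capacity with vanishing block error probability. We also prove a nearly matching converse: at any fixed positive rate, if every codeword can be recovered with probability at least $1/2$, the column weight is $\Omega(\log\log n/(\log\log\log n)^2)$. The converse rests on an entropy bound for increasing chains of erasure-decodable sets.

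The results classify all binary-input discrete memoryless channels of positive capacity. At a fixed rate below capacity and a fixed codeword error probability in $(0,1/4]$, the least column weight is $1$ if the two inputs have disjoint sets of possible outputs, $\Theta(\log n)$ if these sets are equal, and $(\log\log n)^{1+o(1)}$ otherwise.
\end{abstract}

\section{Introduction}
Shannon \cite{Shannon} showed that every rate below capacity allows reliable communication. Elias \cite{Elias} showed that random linear codes suffice for the Binary Symmetric Channel (BSC) and the Binary Erasure Channel (BEC). The generating matrices of these codes are dense. Makhdoumi Kakhaki \emph{et al.} \cite{MK} asked how sparse they can be. They obtained every constant density for the BSC and density of order $(\log n)/n$ for the BEC, and conjectured that polynomially small densities suffice for the BSC. Sparse constructions based on polar codes were later given in \cite{Pang}.

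Sparsity has a direct meaning in storage. If $X$ is stored as $\mathbf{A}X$, then flipping bit $i$ of $X$ changes the bits marked by column $i$ of $\mathbf{A}$. This measure, called update efficiency, was studied in \cite{ASV}. Mazumdar, Chandar and Wornell \cite{MCW} achieved the capacity of both channels with $O(\log n)$ changes per flip. They proved that $\Omega(\log n)$ changes are necessary at positive rate, for linear codes on the BEC and for all injective encoders on the BSC. They also asked whether nonlinear codes can do better on the BEC. As far as we know, no code of positive rate and vanishing block error probability with $o(\log n)$ changes was known for either channel.

In this paper, we allow the generating matrix to depend on the stored word. The code is then nonlinear, and a message can have many codewords, as in rewriting codes \cite{RS}. This class is wider than the injective encoders of \cite{MCW}. We count only the bits that change. The encoder knows the uncorrupted word, and its reading and computation are free. The decoder must recover the entire stored word, as is needed to repair the memory.

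For the BSC, this freedom does not change the order $\log n$. For the BEC, it gives an exponential improvement: $O(\log\log n)$ changes suffice for every flip, at every rate below capacity. Our main result is that the double logarithm is necessary, up to a factor $(\log\log\log n)^2$. This holds even for error probability $1/2$, on average over a sequence of flips, and when that sequence is known in advance.

The construction combines pulse-position signalling, whose use for channels with a free input is classical \cite{Verdu}, with a hierarchy of buffers. Such hierarchies go back to \cite{BS} and were used in \cite{CKO} for locally updatable codes under restricted adversarial errors. The converse adds up costs over time scales, as do the data structure lower bounds of \cite{FS,PD}. It also borrows three devices: blowing up a decoding set \cite{AGK}, revealing a random sample of coordinates \cite{Montanari}, and drawing conditionally independent copies, as in the entropy proof \cite{Tao} of the sunflower bound of \cite{ALWZ}. The new ingredient is Theorem \ref{Th:chain}.

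Section II contains the definitions. Sections III and IV treat the BSC and the BEC, each together with the channels that behave like it. Section V concludes, and the proofs are in the appendices.

\section{Preliminaries}
Let $W$ be a memoryless channel with input alphabet $\{0,1\}$, finite output alphabet and capacity $C>0$. The \emph{support} of an input is the set of outputs it can produce. Logarithms are binary, $[N]=\{1,\dots,N\}$, and $e_i$ is the $i$th unit vector. Vectors are added over $\mathbb{GF}(2)$.

\begin{definition}
A \emph{state-dependent code} of length $n$ for $k$ message bits consists of a nonempty set $\mathcal{C}\subseteq\{0,1\}^n$, a message map $\mu:\mathcal{C}\to\{0,1\}^k$, and an $n\times k$ binary matrix $\mathbf{A}(z)$ for each $z\in\mathcal{C}$, such that for all $z$ and $i$,
\[
z+\mathbf{A}(z)e_i\in\mathcal{C},\qquad \mu\big(z+\mathbf{A}(z)e_i\big)=\mu(z)+e_i .
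\]
Its rate is $k/n$. Its \emph{weight} is the largest number of ones in a column of any $\mathbf{A}(z)$.
\end{definition}

A linear code with its generating matrix is an example in which $\mathbf{A}(z)$ is constant.

\begin{definition}
The code has \emph{error probability at most $\varepsilon$} if some decoder, possibly randomized, returns $z$ with probability at least $1-\varepsilon$ whenever $z\in\mathcal{C}$ is sent through $W$. We write $w^*(k,R,\varepsilon)$ for the least weight of such a code with $k$ message bits and rate at least $R$.
\end{definition}

We use the coding theorem in the following form \cite[Ch.~5]{Gallager}. For $0<R'<C$ there is $e_0>0$ such that, for all large $m$, some code with $2^m$ words and length at most $m/R'$ has maximal error probability at most $2^{-e_0m}$.

\section{Binary Symmetric Channel (BSC)}
On the BSC the two inputs have the same support. Each changed bit then carries a bounded amount of information, whereas a flip must identify one of $k$ positions. The next theorem adapts the arguments of \cite{MCW} to our setting and is included for comparison.

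\begin{theorem}\label{Th:BSC}
Suppose the two supports are equal, and fix $0<R<C$. Then $w^*(k,R,\varepsilon)=\Theta(\log k)$, uniformly for $1/k\le\varepsilon\le1/4$.
\end{theorem}
\emph{Proof}: See Appendix I.

\section{Binary Erasure Channel (BEC)}
\subsection{Channel Modeling}
Call $W$ \emph{erasure-like} if the two supports intersect but are not equal. The BEC and the Z-channel are examples. We use two properties of such channels.

First, after exchanging the inputs if necessary, input $1$ produces with probability $\alpha>0$ an output that input $0$ cannot produce.

Second, the overlap $p=\sum_y\min\{W(y|0),W(y|1)\}$ lies in $(0,1)$, and $W$ can be simulated from a BEC with erasure probability $p$. On an erasure, draw the output from the normalized minimum. Otherwise, draw it from the normalized remainder of $W(\cdot|x)$.

\subsection{Capacity achieving codes of doubly logarithmic weight}
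\begin{theorem}\label{Th:ach}
For each erasure-like $W$ there is a constant $c_1$ with the following property. For every $0<R<C$, all $k\ge k_0(W,R)$ and all $1/k\le\varepsilon\le1/4$,
\[
w^*(k,R,\varepsilon)\le c_1\big(\log\log k+\log(1/\varepsilon)\big).
\]
\end{theorem}
\emph{Proof}: See Lemma \ref{lem:reg} and the proof in Appendix II.

\begin{note}
The constant $c_1$ does not depend on $R$. Taking $\varepsilon=1/\log k$ and letting $R$ approach $C$ slowly gives a capacity achieving sequence of weight $O(\log\log n)$.
\end{note}

The idea is that the net effect of $k2^{-\lambda}$ flips can be described with about $\lambda$ bits per flip. A single one in a sparse region of the memory can carry $\Omega(\lambda)$ bits. The flips are therefore recorded at about $\log\log k$ levels, with $\lambda$ halved from one level to the next, at constant cost per level.

\subsection{The converse}
A memory of $O(k)$ bits must eventually forget the order of the flips. It can do so by changing a bit again, or by reaching the same word through many different orders of changes. The next theorem shows that erasure decoding severely limits the second way. In it, $\tau(c)$ is the time at which cell $c$ changes.

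\begin{theorem}\label{Th:chain}
For each $0<p<1$ there are constants $c_2,\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $N,\beta\ge0$ be integers. Let $\tau:[N]\to\{0,\dots,2^\ell-1\}$ be a random function, and put $V_j=\{c:\tau(c)<j\}$. Let $T\subseteq[N]$ be independent of $\tau$ and contain each element independently with probability $1-p$. If $H(V_j\mid T,V_j\cap T)\le\beta$ for every $j$, then
\[
H(\tau)\le c_2\,(N+2^\ell\beta)\,\ell\,\frac{(\log\log\ell)^2}{\log\ell}.
\]
\end{theorem}
\emph{Proof}: See Lemmas \ref{lem:cheap} and \ref{lem:copies} and the proof in Appendix III.

Without the hypothesis, $H(\tau)$ could equal $N\ell$. Applying the theorem at many time scales gives the converse.

\begin{theorem}\label{Th:conv}
For each erasure-like $W$ there is $c_3>0$ with the following property. For every $R>0$ and $k\ge k_1(W,R)$, each state-dependent code of rate at least $R$ and error probability at most $1/2$ has weight at least
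\begin{equation}\label{eq:conv}
c_3\,\frac{\log\log k}{(\log\log\log k)^2}.
\end{equation}
More generally, start from any codeword and flip the first $2^{\lfloor\log k\rfloor}$ message bits once each, in uniformly random order. For any choice of codewords representing the successive messages, even one that depends on the whole order, the expected number of changed bits per flip is at least (\ref{eq:conv}).
\end{theorem}
\emph{Proof}: See Lemma \ref{lem:blow} and the proof in Appendix IV.

\begin{corollary}
Fix $0<R<C$ and $0<\varepsilon\le1/4$. As $k\to\infty$,
\[
w^*(k,R,\varepsilon)=
\begin{cases}
1&\text{if the supports are disjoint},\\
(\log\log k)^{1+o(1)}&\text{if $W$ is erasure-like},\\
\Theta(\log k)&\text{if the supports are equal}.
\end{cases}
\]
\end{corollary}
\emph{Proof}: In the first case the channel is noiseless, and the identity code has weight $1$. The other cases are Theorems \ref{Th:BSC}, \ref{Th:ach} and \ref{Th:conv}. $\blacksquare$

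\begin{note}
All positions in which two codewords at distance $w$ differ are erased with probability $p^w$. Hence $\varepsilon\ge p^w/2$, and the term $\log(1/\varepsilon)$ in Theorem \ref{Th:ach} is also necessary.
\end{note}

\section{Conclusions}
Theorem \ref{Th:ach} shows that state-dependent generating matrices achieve the capacity of erasure-like channels with column weight $O(\log\log n)$. Theorem \ref{Th:conv} shows that this order is optimal up to a factor $(\log\log\log n)^2$. On the BSC the order remains $\log n$.

Three questions remain open. The first is to remove the factor $(\log\log\log n)^2$. The second is whether the converse holds when the decoder need only return $\mu(z)$, since our proof uses recovery of $z$. The third is to find the cost when the encoder is also charged for reading.

\appendices
\section{The Proof of Theorem \ref{Th:BSC}}
For the upper bound, cut the message into blocks of $\lceil c\log k\rceil$ bits and encode each at a rate $R'\in(R,C)$. For a large constant $c$, each block fails with probability at most $k^{-2}$. A flip affects only one block.

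For the lower bound, let $\rho>1$ be the largest ratio $W(y|x)/W(y|x')$ on the common support, and let $w$ be the weight. Fix $z\in\mathcal{C}$. The $k$ words $z_i=z+\mathbf{A}(z)e_i$ are distinct. Writing $\hat z$ for the decoder output,
\[
\frac{3k}{4}\le\sum_i\mathbb{P}(\hat z=z_i\mid z_i)\le\rho^w\sum_i\mathbb{P}(\hat z=z_i\mid z)\le\rho^w.\qquad\blacksquare
\]

\section{Lemma \ref{lem:reg} and the Proof of Theorem \ref{Th:ach}}
\begin{lemma}\label{lem:reg}
Let $g\ge1$ and $q\ge2^{4/\alpha}$ be integers, and put $\nu=\lceil4g/\alpha\rceil$. There is a binary code of length $\nu q$ with $q^g$ words, each of weight $\nu$, whose error probability is at most $e^{-g/2}$.
\end{lemma}
\emph{Proof}: Greedily choose words in $[q]^\nu$ that pairwise agree in fewer than $\alpha\nu/2$ positions. Each choice excludes at most $2^\nu q^{\nu-\alpha\nu/2}\le q^{\nu-g}$ words, so we obtain $q^g$ words. Represent each symbol by a unit vector of length $q$. The symbols are identified with certainty, independently, each with probability $\alpha$. Any $\alpha\nu/2$ of them determine the word. By the Chernoff bound, the failure probability is at most $e^{-\alpha\nu/8}$. $\blacksquare$

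We call a region holding such a word a $(q,g)$-\emph{register}. Overwriting it changes $O(g)$ bits.

\textbf{\emph{Proof of Theorem \ref{Th:ach}}}: Let $X_t$ be the message after $t$ flips, with $X_t=0$ for $t\le0$. We define a word for each history of flips. Constants in $O(\cdot)$ depend only on $W$, and $k$ is large in terms of $W$ and $R$.

\emph{Step 1: batches.} Put $K=2^{\lceil\log k\rceil}$. Let $b$ be a power of two between $c\log k$ and $2c\log k$. Here $c$ and the power of two $\lambda_0$ below are large constants depending on $W$ and $R$. Put
\[
\lambda_j=2^j\lambda_0,\qquad m_j=\max\{b,K2^{-\lambda_j}\},\qquad q_j=2^{\lambda_j/4}.
\]
Let $J\le\log\log K$ be the first index with $m_J=b$. At times $t$ divisible by $b$ we define a word $z_t$ with the following parts. They are initialized as if the rules had been running at all negative times.

\begin{itemize}
\item \emph{Base.} Cut the message into $m_0/b$ blocks of $\lceil kb/m_0\rceil$ bits, padding with zeros. Encode each at a fixed rate $R'\in(R,C)$. At time $am_0+ib$, where $0\le i<m_0/b$, overwrite block $i$ with the encoding of block $i$ of $X_{am_0}$.

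\item \emph{Level $j$}, for $1\le j\le J$. This is a circular buffer of $2m_{j-1}/b$ registers with parameters $(q_j,8b)$. Its record number $a$ is $X_{am_j}+X_{(a-1)m_j}$. A record has weight at most $m_j$, so it takes at most $(eK/m_j)^{m_j}\le q_j^{8m_j}$ values. Write it as $m_j/b$ pieces of $8b$ symbols. At time $am_j+ib$, where $0\le i<m_j/b$, piece $i$ overwrites the oldest register.

\item \emph{Clock.} A $(q_0,b)$-register holds $t\bmod 2m_0$.
\end{itemize}

The base has length at most $(1+o(1))k/R'$. Level $j$ has length $O(m_{j-1}q_j)=O(k2^{-\lambda_{j-1}/2})$. For large $\lambda_0$, the total length is thus below $k/R$ by a positive multiple of $k$. There are $O(k)$ blocks and registers, each holding a codeword of its own code. For large $c$, all are recovered except with probability $1/(2k)$. One batch changes
\begin{equation}\label{eq:batch}
O(bJ)+b2^{\lambda_0}/R'=O(b\log\log k)
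\end{equation}
bits.

We check that $z_t$ determines $X_t$. Put $t_j=m_j(\lfloor t/m_j\rfloor-1)$ for $j<J$, and $t_J=t$. Then $t_0\le\dots\le t_J$ and $t_j>t-2m_j$. Every level-$j$ record with $t_{j-1}<am_j\le t_j$ is completely written and still in its buffer, and the clock locates it. These records cover the interval from $t_0$ to $t$. They give both $X_t+X_{t_0}$ and $X_t+X_{t_0+m_0}$. Each base block comes from $X_{t_0}$ or $X_{t_0+m_0}$, and the clock tells which. Hence $X_t$ is determined.

\emph{Step 2: single flips.} Put $q=\lceil\sqrt{k/R}\,\rceil$ and $g=\lceil c'(\log\log k+\log(1/\varepsilon))\rceil$, where $c'$ is large in terms of $W$. To the main area of Step 1, add the following $(q,g)$-registers: a counter holding the time modulo $2b$, a circular buffer holding the indices of the last $2b$ flips, and $b/2$ journal registers. Their total length is $o(k)$. The buffer and the journal start blank.

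Let $b$ divide $t$. During flips $t+1,\dots,t+b$, we turn the main area from $z_{t-b}$ into $z_t$. List the cells that must change, together with their old values. A cell and its value take three symbols, so by (\ref{eq:batch}) the list fits in the journal. During each of the first $b/2$ flips, overwrite one journal register with its part of the list. During each of the last $b/2$ flips, change the cells listed in one journal register. Every flip also updates the counter and one buffer register. Thus every flip changes $O(g)$ bits.

The added registers always hold codewords. They are all recovered except with probability $3be^{-g/2}\le\varepsilon/2$. They tell which cells of the main area currently differ from $z_{t-b}$, and what their old values were. The decoder simulates fresh channel outputs for these cells from the old values, and decodes $z_{t-b}$. It then knows the whole stored word. The total error probability is at most $\varepsilon$.

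The stored word determines the current message, through $X_{t-b}$ and the buffered flips. Let $\mathcal{C}$ consist of all words reached by some history, and let $\mu$ return that message. For each $z\in\mathcal{C}$, fix one history leading to it. Let column $i$ of $\mathbf{A}(z)$ be the change caused by appending flip $i$ to this history. This defines the required code. $\blacksquare$

\section{Lemmas \ref{lem:cheap}, \ref{lem:copies} and the Proof of Theorem \ref{Th:chain}}
We describe $\tau$ by repeatedly splitting its time intervals in half. Lemma \ref{lem:copies} will show that a small sample almost determines the split of the cells that arrive unexpectedly. Lemma \ref{lem:cheap} will then extend this to most other cells.

Adding cells with $\tau=0$ changes neither the hypothesis nor $H(\tau)$. We may therefore assume $N\ge\max\{1,2^\ell\beta\}$. Constants in $O(\cdot)$ depend only on $p$. We often use the fact that $H(D\mid B)\le\E|B|$ for random sets $D\subseteq B$.

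The dyadic subintervals of $\{0,\dots,2^\ell-1\}$ form a binary tree of depth $\ell$. For a node $I$ with earlier child $I^0$ and later child $I^1$, put
\[
U_I=\tau^{-1}(I),\qquad A_I=U_{I^0},\qquad P_I=\{(c,\tau(c)):\tau(c)<\min I\}.
\]
The sets $U_I$ of a given depth partition $[N]$.

Fix an integer $L\ge1$. \emph{Slab $\kappa$} consists of the nodes of depths $\kappa,\dots,\kappa+L$. Its \emph{roots} have depth $\kappa$ and its \emph{leaves} have depth $\kappa+L$. All its nodes other than leaves are \emph{inner}. For a node $I$ with root $J$, let $Q_I$ consist of $P_J$ and the sets $U_{I'}$ for the leaves $I'\subseteq J$ that precede $I$. Thus $Q_J=P_J$, and $Q_I$ is a function of $P_I$.

\emph{Cheap sets.} For a price $\theta>0$, let $\Gamma_{I,\theta}$ maximize
\[
\Phi_I(\Gamma)=\E|\Gamma|-H(\Gamma\mid P_I)/\theta
\]
over all random sets $\Gamma\subseteq U_I$ jointly distributed with $\tau$. The functional is convex in the conditional law of $\Gamma$ given $\tau$, so we may take $\Gamma_{I,\theta}$ to be a function of $\tau$. Taking the union and the sum over nodes of depth $\kappa$, put
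\[
\Gamma^{\kappa,\theta}=\bigcup_I\Gamma_{I,\theta},\qquad
F(\kappa,\theta)=\sum_I\Phi_I(\Gamma_{I,\theta})\in[0,N],\qquad
g(\kappa,\theta)=\frac{\E|\Gamma^{\kappa,\theta}|}{N}.
\]

\begin{lemma}\label{lem:cheap}
In slab $\kappa$, let $I$ range over the nodes of depth $\kappa+d$, and let $D_I\subseteq U_I$ be random sets. Then
\begin{align}
\sum_IH(\Gamma^{\kappa,\theta}\cap U_I\mid Q_I)&\le(\theta+2d)N,\label{eq:c1}\\
\sum_I\E|D_I\setminus\Gamma^{\kappa,\theta}|&\le\frac{\sum_IH(D_I\mid P_I)+2dN}{\theta}+F(\kappa+d,\theta)-F(\kappa,\theta).\label{eq:c2}
\end{align}
For $d=0$ these hold at every depth $\kappa\le\ell$, with $Q_I=P_I$. At every depth, $g(\kappa,\theta)$ is nondecreasing in $\theta$, and for $\theta\le\theta'$,
\begin{equation}\label{eq:c3}
\E|\Gamma^{\kappa,\theta'}\setminus\Gamma^{\kappa,\theta}|\le N\big(g(\kappa,\theta')-g(\kappa,\theta)+\theta/\theta'\big).
\end{equation}
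\end{lemma}
\emph{Proof}: Let $\Gamma\subseteq U_I$ have parts $\Gamma^0,\Gamma^1$ in the children of an inner node $I$. We have $Q_{I^0}=Q_I$, while $Q_{I^1}$ determines $Q_I$ and $A_I\supseteq\Gamma^0$. Hence
\[
H(\Gamma^0\mid Q_{I^0})+H(\Gamma^1\mid Q_{I^1})
\le H(\Gamma^0,\Gamma^1\mid Q_I)+\E|A_I|
\le H(\Gamma\mid Q_I)+2\E|U_I|.
\]
Iterating from the roots $J$ gives
\begin{equation}\label{eq:refine}
\sum_IH(\Gamma^{\kappa,\theta}\cap U_I\mid Q_I)\le\sum_JH(\Gamma_{J,\theta}\mid P_J)+2dN.
\end{equation}
Since $F(\kappa,\theta)\ge0$, this proves (\ref{eq:c1}).

Put $\Gamma_I=\Gamma^{\kappa,\theta}\cap U_I$. By (\ref{eq:refine}), $\sum_I\Phi_I(\Gamma_I)\ge F(\kappa,\theta)-2dN/\theta$. By maximality,
\[
\Phi_I(\Gamma_{I,\theta})\ge\Phi_I(\Gamma_I\cup D_I)\ge\Phi_I(\Gamma_I)+\E|D_I\setminus\Gamma_I|-H(D_I\mid P_I)/\theta.
\]
Summing proves (\ref{eq:c2}).

Suppose that raising the price from $\theta$ to $\theta'>\theta$ changes the expected size of a maximizer by $u$ and its conditional entropy by $v$. Optimality at both prices gives $\theta u\le v\le\theta'u$, so $u\ge0$. Finally, (\ref{eq:c1}) and (\ref{eq:c2}) with $d=0$ give $\E|\Gamma^{\kappa,\theta}\setminus\Gamma^{\kappa,\theta'}|\le N\theta/\theta'$. This implies (\ref{eq:c3}). $\blacksquare$

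\emph{Weights.} Fix a root $J$. Scan the pairs $(I',c)$, where $I'\subseteq J$ is a leaf and $c\in[N]$, in lexicographic order. For a pair $x=(I',c)$, let $\xi_x$ be the indicator of $c\in U_{I'}$. Let $q_x$ be the probability that $\xi_x=1$, given $P_J$ and the earlier indicators. Each $c\in U_J$ has exactly one pair $x$ with $\xi_x=1$. For that pair put $y(c)=\lfloor\log(1/q_x)\rfloor$, and write $y(B)=\sum_{c\in B}y(c)$. By the chain rule, summing over the roots of a slab,
\begin{equation}\label{eq:ytotal}
\sum_J\E\,y(U_J)\le H(\tau)\le N\ell.
\end{equation}

Let $I$ be an inner node with root $J$. Let $\tau'$ have the same law as $\tau$ and, almost surely, the same values of $Q_I$, $U_J$ and $y|_{U_J}$. We call $A_I(\tau')$ a \emph{copy} of $A_I$.

\begin{lemma}\label{lem:copies}
Write $A=A_I$ and $a=\E|A|$. If $A^1,\dots,A^s$ are copies of $A$ and $B=A\cap(A^1\cup\dots\cup A^s)$, then
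\begin{equation}\label{eq:w1}
\E\,y(A\setminus B)\le H(A\mid Q_I)-H(B\mid Q_I)+14sLa.
\end{equation}
If $A'$ is a copy and $D\subseteq A'\setminus A$ is a random set, then
\begin{equation}\label{eq:w2}
H(D\mid Q_I,A)\le\E\,y(A'\setminus A)+15La.
\end{equation}
\end{lemma}
\emph{Proof}: Consider random sets $B\subseteq\{c\in U_J:\tau(c)\ge\min I\}$. All copies are of this form. Define
\[
\delta(B)=H(B\mid Q_I)-\E\,y(B).
\]
We claim that
\begin{gather}
\delta(B)\ge-L\,\E|B|,\qquad \delta(A)\le3a,\label{eq:d1}\\
\delta(B\cap B')+\delta(B\cup B')\le\delta(B)+\delta(B')+\E|B|+\E|B'|.\label{eq:d2}
\end{gather}

Let $b$ be a fixed set of pairs, none of which precedes $I$. Successive conditioning gives $\E[\prod_{x\in b}\xi_x/q_x\mid Q_I]\le1$, where $0/0=0$. Let $\hat B$ be the set of pairs at which the cells of $B$ occur, and let $f(\cdot\mid Q_I)$ be its conditional law. Then
\[
\E\Big[f(\hat B\mid Q_I)\prod_{x\in\hat B}\frac1{q_x}\Big]
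\le\E\sum_bf(b\mid Q_I)\prod_{x\in b}\frac{\xi_x}{q_x}\le1.
\]
By Jensen's inequality, $\E\,y(B)\le H(\hat B\mid Q_I)\le H(B\mid Q_I)+L\,\E|B|$.

The binary entropy satisfies $h(q)\le q\log(e/q)$. The chain rule over the pairs in $I^0$ therefore gives $H(A\mid Q_I)\le\E\,y(A)+(1+\log e)a$. This proves (\ref{eq:d1}).

With $Z=B\cap B'$, submodularity of entropy gives
\[
H(Z\mid Q_I)+H(B\cup B'\mid Q_I)\le H(B,Z\mid Q_I)+H(B',Z\mid Q_I).
\]
Since $y$ is additive, (\ref{eq:d2}) follows.

A copy satisfies $\delta(A')=\delta(A)$. By (\ref{eq:d1}) and (\ref{eq:d2}), both $\delta(A\cap A')$ and $\delta(A\cup A')$ are at most $8a+2La\le10La$. By the same inequalities, adjoining $A\cap A'$ to a subset of $A$ increases $\delta$ by at most $13La$. So the set $B$ in the statement has $\delta(B)\le13sLa$. Together with $\delta(A)\ge-La$, this gives (\ref{eq:w1}). Finally,
\begin{align*}
H(D\mid Q_I,A)&\le H(A\cup A'\mid Q_I)+4a-H(A\mid Q_I)\\
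&=\E\,y(A'\setminus A)+\delta(A\cup A')-\delta(A)+4a,
\end{align*}
which gives (\ref{eq:w2}). $\blacksquare$

\textbf{\emph{Proof of Theorem \ref{Th:chain}}}: Put $\Lambda=\log\ell$, $\omega=\Lambda^4$ and $r=\lceil\log\Lambda\rceil$. Let $L$ be a power of two in $[\ell^{1/4},\ell^{1/2}]$. We write $\langle\cdot\rangle$ for the average first over $0\le\kappa\le\ell-L$ and then over these $\Theta(\Lambda)$ values of $L$. Define
\[
s_i=2^i,\qquad\theta_i=L\omega^{4s_i},\qquad\varphi_i=L\omega^{3s_i},\qquad\eta_i=1-p^{1/s_i}=O(2^{-i}).
\]
Thus $\theta_i/\varphi_i=\varphi_i/\theta_{i-1}=\omega^{s_i}$. In slab $\kappa$, define
\begin{align*}
G_i&=\bigcup_{j=i}^r\big([N]\setminus\Gamma^{\kappa,\theta_j}\big)\quad(0\le i\le r),& G_{r+1}&=\emptyset,\\
M_i&=G_{i-1}\setminus G_{i+1}\quad(1\le i\le r),& M_0&=[N]\setminus\big(G_1\cup\Gamma^{\kappa+L,L/\omega}\big),\\
K_i&=\{c:y(c)\ge\varphi_i\}\quad(1\le i\le r).
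\end{align*}
For $1\le i\le r$, let $T_i$ contain each cell independently with probability $\eta_i$. These samples are independent of $\tau$, so we may condition on them at no cost.

\emph{Step 1: a description of $\tau$.} Choose an offset $o\in\{0,\dots,L-1\}$, and reveal the first $o$ bits of every $\tau(c)$. Traverse the slabs $o,o+L,\dots$ that fit in the tree, in a single depth-first search that visits earlier children first. Reveal the following.
\begin{enumerate}
\item[(a)] At a root $J$: for each $c\in U_J$, its weight $y(c)$ and its membership in $G_0,\dots,G_r$ and $M_0$.
\item[(b)] Also at $J$: the leaf containing $\tau(c)$, for each $c\in U_J$ that lies in $M_0$ or in some $M_i\cap T_i$.
\item[(c)] At an inner node $I$: for $i=r,r-1,\dots,1$, first $A_I\cap K_i$ and then $A_I\cap G_i$.
\item[(d)] At a leaf $I$: the set $\Gamma_{I,L/\omega}$.
\end{enumerate}
After (d), the set $U_I$ is known, by the definition of $M_0$. The leaf then serves as a root of the next slab. Below the last slab, reveal the remaining bits directly. Hence $P_I$ is known whenever $I$ is reached, and $\tau$ is known at the end.

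The \emph{cost} of a message is its entropy given the samples and all earlier messages. Let $c_\kappa$ bound the total cost in slab $\kappa$. The bits outside the slabs cost at most $2LN$. Averaging over $o$ and $L$ gives
\begin{equation}\label{eq:total}
H(\tau)\le2N\sqrt\ell+N\ell\,\Big\langle\frac{c_\kappa}{LN}\Big\rangle.
\end{equation}
It remains to show that the last average is $O((\log\Lambda)^2/\Lambda)$.

\emph{Step 2: messages (a), (b) and (d).} An integer $y\ge0$ has a prefix encoding of length at most $1+2\log(1+y)$. By (\ref{eq:ytotal}) and concavity, (a) costs $O(N\Lambda)$ per slab. By (\ref{eq:c1}), (d) costs at most $LN/\omega$. Both are small enough.

Message (b) costs at most $L(\E|M_0|+\sum_i\eta_i\E|M_i|)$. For $1\le i<r$ we have
\[
M_i\subseteq\Gamma^{\kappa,\theta_{i+1}}\setminus\big(\Gamma^{\kappa,\theta_{i-1}}\cap\Gamma^{\kappa,\theta_i}\big),
\]
so (\ref{eq:c3}) gives
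\[
\E|M_i|\le2N\big(g(\kappa,\theta_{i+1})-g(\kappa,\theta_{i-1})+1/\omega\big).
\]
Next, $M_0\subseteq\Gamma^{\kappa,\theta_1}\setminus\Gamma^{\kappa+L,L/\omega}$. By (\ref{eq:c1}), and by (\ref{eq:c2}) at depth $\kappa+L$ with $d=0$,
\[
\E|\Gamma^{\kappa,\theta_1}\setminus\Gamma^{\kappa+L,\theta_2}|\le(\theta_1+2L)N/\theta_2\le N/\omega.
\]
Together with (\ref{eq:c3}), this gives
\[
\E|M_0|\le N\big(g(\kappa+L,\theta_2)-g(\kappa+L,L/\omega)+2/\omega\big).
\]

Let $\bar g(\theta)$ be the average of $g(\kappa,\theta)$ over $0\le\kappa\le\ell$. The differences of $g$ above are nonnegative, so their averages over $\kappa$ are at most twice the corresponding differences of $\bar g$. The function $\bar g$ is nondecreasing with values in $[0,1]$. Hence, for $u>v$, the sum of $\bar g(L\omega^u)-\bar g(L\omega^v)$ over powers of two $L$ is at most $\lceil(u-v)\log\omega\rceil$. It follows that
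\[
\langle\E|M_i|\rangle=O\big(N2^i(\log\Lambda)/\Lambda\big)\qquad(0\le i<r).
\]
Also $\eta_r=O(1/\Lambda)$. Message (b) therefore contributes $O((\log\Lambda)^2/\Lambda)$ to the average in (\ref{eq:total}).

\emph{Step 3: reducing (c) to disagreement between copies.} Let $K$ be $K_i$ or $G_i$. Let $\mathcal{I}$ be some information that is known before $A_I\cap K$ is revealed and that determines $U_I\cap K$. Draw $\tau'$ from the law of $\tau$ given $\mathcal{I}$, conditionally independently of $\tau$, and put $A'_I=A_I(\tau')$. With $v_c=\mathbb{P}(c\in A_I\mid\mathcal{I})$, define
\[
\Delta_I=\E\sum_{c\in U_I\cap K}v_c(1-v_c)=\E|(A_I\setminus A'_I)\cap K|=\E|(A'_I\setminus A_I)\cap K|.
\]
From now on, sums over $I$ run over the inner nodes of the slab, so that $\sum_I|U_I|=LN$. Since $h(v)\le2\sqrt{v(1-v)}$, subadditivity and the Cauchy--Schwarz inequality bound the total cost of these messages by $2(LN\sum_I\Delta_I)^{1/2}$.

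For each $i$ and both choices of $K$, we shall choose $\mathcal{I}$ so that
\begin{equation}\label{eq:goal}
\Big\langle\frac1{LN}\sum_I\Delta_I\Big\rangle=O(1/\omega).
\end{equation}
By Jensen's inequality, (c) then contributes $O(r/\sqrt\omega)$ to the average in (\ref{eq:total}), which suffices.

In both cases, $\mathcal{I}$ contains the following common part, where $J$ is the root of $I$:
\[
Q_I,\quad U_J,\quad\text{message (a) at }J,\quad U_I\cap K_i,\quad U_I\cap G_i,\quad A_I\cap G_{i+1}.
\]
Thus $A'_I$ is a copy in the sense of Lemma \ref{lem:copies}.

\emph{Step 4: the case $K=K_i$.} Let $\mathcal{I}$ consist of the common part, $T_i$ and $A_I\cap M_i\cap T_i$. Put $s=s_i$. Given $\tau$, draw the pair $(T_i,A'_I)$ independently $s$ times. Let $T$ be the union of the $s$ samples. Let $B_I$ be the intersection of $A_I$ with the union of the $s$ copies.

The set $T$ is independent of $\tau$. Since $(1-\eta_i)^s=p$, it has the law required in the theorem. Every cell of $A_I\cap T\cap G_{i-1}$ lies in one of the copies, so
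\[
A_I\cap T\subseteq B_I\cup(\Gamma^{\kappa,\theta_{i-1}}\cap U_I).
\]
The set $V_{\min I^1}$ is the disjoint union of $A_I$ and a set determined by $Q_I$. The hypothesis of the theorem therefore gives
\begin{align*}
H(A_I\mid Q_I)&\le H(A_I\cap T\mid Q_I,T)+\beta\\
&\le H(B_I\mid Q_I)+H(\Gamma^{\kappa,\theta_{i-1}}\cap U_I\mid Q_I)+\E|U_I|+\beta.
\end{align*}
Insert this in (\ref{eq:w1}) and sum over $I$. Using (\ref{eq:c1}) and $2^\ell\beta\le N$, we obtain
\[
\sum_I\E\,y(A_I\setminus B_I)\le19s\,\theta_{i-1}LN.
\]
Let $\pi_{I,c}=\mathbb{P}(c\notin A'_I\mid\tau)$. Given $\tau$, a cell $c\in A_I$ lies outside $B_I$ with probability $\pi_{I,c}^s$. Cells of $K_i$ have weight at least $\varphi_i=\omega^s\theta_{i-1}$. Hence
\[
\sum_I\E\sum_{c\in A_I\cap K_i}\pi_{I,c}^{\,s}\le19s\,\omega^{-s}LN.
\]
There are at most $LN$ terms, so H\"older's inequality gives
\[
\sum_I\Delta_I=\sum_I\E\sum_{c\in A_I\cap K_i}\pi_{I,c}\le(19s)^{1/s}\,\frac{LN}{\omega}\le\frac{7LN}{\omega}.
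\]
This proves (\ref{eq:goal}) for $K_i$.

\emph{Step 5: the case $K=G_i$.} Let $\mathcal{I}$ consist of the common part and $A_I\cap K_i$. Put $D_I=(A'_I\setminus A_I)\cap G_i$, so that $\Delta_I=\E|D_I|$.

Since $\tau$ and $\tau'$ share $U_I\cap G_i$, we have $D_I\subseteq U_{I^1}$. Since they share $A_I\cap G_{i+1}$, the set $D_I$ lies in $G_i\setminus G_{i+1}$, which is disjoint from $\Gamma^{\kappa,\theta_i}$. Since they share $A_I\cap K_i$, every cell of $A'_I\setminus A_I$ has weight below $\varphi_i$. As $P_{I^1}$ determines $(Q_I,A_I)$, (\ref{eq:w2}) gives
\[
H(D_I\mid P_{I^1})\le(\varphi_i+15L)\,\E|A_I|.
\]
For $1\le d\le L$, apply (\ref{eq:c2}) at depth $\kappa+d$, assigning $D_I$ to the later child $I^1$ and $\emptyset$ to the earlier child. Summing over $d$ gives
\[
\sum_I\Delta_I\le\frac{18LN}{\omega}+\sum_{d=1}^L\big(F(\kappa+d,\theta_i)-F(\kappa,\theta_i)\big).
\]
Each difference of $F$ telescopes when summed over $\kappa$. Its average is at most $LN/(\ell-L+1)\le N/\omega$. This proves (\ref{eq:goal}) for $G_i$, and with it the theorem. $\blacksquare$

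\section{Lemma \ref{lem:blow} and the Proof of Theorem \ref{Th:conv}}
\begin{lemma}\label{lem:blow}
Let $\mathcal{C}\subseteq\{0,1\}^n$ have error probability at most $1/2$ on a channel with overlap $p$. Let $T\subseteq[n]$ retain each position independently with probability $1-p$. There is an integer $\beta=O(\sqrt n\log n)$ such that every random $S\in\mathcal{C}$ independent of $T$ satisfies $H(S\mid T,S_T)\le\beta$.
\end{lemma}
\emph{Proof}: Simulating $W$ gives a randomized decoder for the BEC. Call $T$ \emph{good} for $z$ if this decoder returns $z$ from $(T,z_T)$ with probability at least $1/4$. For each $z$, the set $T$ is good with probability at least $1/3$.

The Hamming distance from $T$ to the nearest good set is $1$-Lipschitz, so its variance is at most $n/4$. It vanishes with probability at least $1/3$, so its mean is at most $\sqrt n$. List the positions in which $T$ differs from a nearest set that is good for $S$, together with the values of $S$ there. This costs $O(\sqrt n\log n)$ bits on average and leaves at most four candidates for $S$. $\blacksquare$

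\textbf{\emph{Proof of Theorem \ref{Th:conv}}}: It suffices to prove the second assertion. Replace $k$ by $2^{\lfloor\log k\rfloor}$, so that $n\le2k/R$. Let $S_0,\dots,S_k$ be the codewords, and let $w$ be the expected number of changed bits per flip.

Put $\ell=\lfloor\sqrt{\log k}\rfloor$, $D=\lfloor\ell/4\rfloor$ and $m_d=k2^{-d\ell}$ for $1\le d\le D$. For large $k$,
\begin{equation}\label{eq:range}
m_d\ge k^{3/4}\ge2^\ell\beta,\qquad\log(en/m_d)\le2d\ell.
\end{equation}
Cut time into $d$-\emph{windows} of length $m_d$. The \emph{change set} of a window consists of the cells in which the words at its two endpoints differ. Let $ka_d$ be the expected total size of the change sets of all $d$-windows. By the triangle inequality, $0\le a_1\le\dots\le a_D\le w$. Define
\[
h_d=\frac1kH(S_{m_d},S_{2m_d},\dots,S_k).
\]
These words determine which message bits were flipped in each window. Hence
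\begin{equation}\label{eq:hlow}
h_d\ge\frac1k\log\frac{k!}{(m_d!)^{k/m_d}}\ge d\ell-\log e\ge\frac{d\ell}2.
\end{equation}

Consider any family of random subsets of $[n]$, one for each $d$-window, with expected total size $ku$. By subadditivity, concavity and (\ref{eq:range}), its entropy is at most
\begin{equation}\label{eq:sets}
ku\log\frac{en}{um_d}\le k(2d\ell u+1).
\end{equation}
In particular, $h_1\le2\ell w+1$.

We now bound $h_{d+1}-h_d$. Each $d$-window has $2^\ell$ subwindows. Call a cell \emph{repeated} in the window if it lies in the change sets of $\nu\ge2$ subwindows. Such a cell contributes at most one to the change set of the window, and $\nu\le2(\nu-1)$. The expected total number of occurrences of repeated cells is thus at most $2k(a_{d+1}-a_d)$. By (\ref{eq:sets}), revealing all these occurrences costs at most
\[
k\big(4(d+1)\ell(a_{d+1}-a_d)+1\big)
\]
bits.

Condition on a value of this information and of the words at the endpoints of all $d$-windows. In a given window, the set $U$ of cells that lie in exactly one subwindow change set is now known. It is the change set of the window with the repeated cells removed. What remains unknown is the function $\tau:U\to\{0,\dots,2^\ell-1\}$ giving the subwindow of each cell.

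The word after $j$ subwindows is a known vector plus the indicator of $V_j=\{\tau<j\}$. It is a codeword, so Lemma \ref{lem:blow}, applied to its conditional law, gives the hypothesis of Theorem \ref{Th:chain}. With $\gamma=c_2(\log\log\ell)^2/\log\ell$, the conditional entropy of $\tau$ is therefore at most $\gamma\ell(|U|+m_d)$. Summing over the windows and averaging gives
\begin{equation}\label{eq:step}
h_{d+1}-h_d\le4(d+1)\ell(a_{d+1}-a_d)+1+\gamma\ell(w+1).
\end{equation}

Divide (\ref{eq:step}) by $(d+1)\ell$ and sum over $1\le d<D$. The right side is at most $4w+(\gamma(w+1)+1/\ell)\ln D$. By (\ref{eq:hlow}) and the bound on $h_1$, the left side is
\[
\frac{h_D}{D\ell}-\frac{h_1}{2\ell}+\sum_{d=2}^{D-1}\frac{h_d}{d(d+1)\ell}\ \ge\ \frac12\ln D-w-O(1).
\]
Consequently,
\[
5w+\gamma(w+1)\ln D\ge\Big(\frac12-o(1)\Big)\ln D,
\]
and $w=\Omega(\min\{\ln D,1/\gamma\})$. Both $\ln D$ and $\log\ell$ have order $\log\log k$, so (\ref{eq:conv}) follows. $\blacksquare$

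\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.
\bibitem{Elias} P. Elias, ``Coding for noisy channels,'' \emph{IRE Convention Record}, part 4, 1955.
\bibitem{MK} A. Makhdoumi Kakhaki, H. Karkeh Abadi, P. Pad, H. Saeedi, F. Marvasti and K. Alishahi, ``Capacity achieving linear codes with random binary sparse generating matrices,'' arXiv:1102.4099, 2011.
\bibitem{Pang} J. C.-J. Pang, H. Mahdavifar and S. S. Pradhan, ``Capacity-achieving polar-based codes with sparsity constraints on the generator matrices,'' arXiv:2303.09511, 2023.
\bibitem{ASV} N. P. Anthapadmanabhan, E. Soljanin and S. Vishwanath, ``Update-efficient codes for erasure correction,'' \emph{Proc. Allerton Conf.}, 2010.
\bibitem{MCW} A. Mazumdar, V. Chandar and G. W. Wornell, ``Update-efficiency and local repairability limits for capacity approaching codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 32, 2014; arXiv:1305.3224.
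\bibitem{RS} R. L. Rivest and A. Shamir, ``How to reuse a `write-once' memory,'' \emph{Information and Control}, vol. 55, 1982.
\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, 1980.
\bibitem{CKO} N. Chandran, B. Kanukurthi and R. Ostrovsky, ``Locally updatable and locally decodable codes,'' \emph{Proc. TCC}, 2014.
\bibitem{FS} M. Fredman and M. Saks, ``The cell probe complexity of dynamic data structures,'' \emph{Proc. STOC}, 1989.
\bibitem{PD} M. P\u{a}tra\c{s}cu and E. D. Demaine, ``Logarithmic lower bounds in the cell-probe model,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{AGK} R. Ahlswede, P. G\'acs and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 34, 1976.
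\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol. 19, 2008.
\bibitem{Tao} T. Tao, ``The sunflower lemma via Shannon entropy,'' \emph{What's New} (blog), 2020.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, 2021.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}
\end{document}
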